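\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prop}{\mathsf{Prop}}
\newcommand{\eps}{\varepsilon}

\title{Ex-Ante Proportional and Ex-Post Average-EFX\\
Allocations of an Additive Mixed Manna}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixed manna is a set of indivisible items, each of which may please some
agents and burden others. We show that agents with equal entitlements can
receive their full proportional shares in expectation from a lottery in which
every outcome is envy-free up to any item on average (Avg-EFX). This notion
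strengthens proportionality up to the maximin good or any bad (PropMX$_0$).
We prove the following, for any number $n$ of agents:
\begin{itemize}
\item Additive mixed manna: such a lottery always exists and can be computed in
pseudo-polynomial time. If the shortfall allowed by Avg-EFX is multiplied by
$1+\eps$, the time is polynomial in the input size and $1/\eps$. In particular,
an ex-ante proportional lottery over PropMX$_0$ allocations can be computed in
polynomial time.
\item Monotone subadditive goods: there is an ex-ante proportional lottery over
partial EFX allocations that leave an unenvied set of fewer than $n$ goods.
The earlier guarantee was half of the proportional share. There is also an
ex-ante proportional lottery over complete allocations that are Avg-EFX, EF1
and $\frac12$-EFX.
\end{itemize}
Finally, no monotone and symmetric function of the least-valued items used by
Avg-EFX gives a smaller attainable bound on the shortfall.
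\end{abstract}

\section{Introduction}

Fair division asks how to share items among agents who value them differently.
An estate may contain both property and debts, and a task that one colleague
welcomes may be a chore to another. A set of indivisible items whose values
can have either sign is called a \emph{mixed manna}.

The oldest fairness requirement is \emph{proportionality}: each of the $n$
agents should get at least $1/n$ of her value for all the items. A single item
can make this impossible, and there are two standard remedies. One is to
randomize, which restores proportionality in expectation (\emph{ex ante}). The
other is to tolerate a small shortfall in the realized allocation
(\emph{ex post}).

The most demanding ex-post relaxations measure the shortfall by least-valued
items. For goods, an agent considers her least-valued good in each of the
other bundles. PropM allows a shortfall equal to the largest of these $n-1$
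values \cite{BGGS1,BGGS2}, and PropAvg allows their mean \cite{KM}. For bads,
PropX allows the cost of her own lightest bad \cite{LLW}. All three can be
attained. Livanos, Mehta and Murhekar \cite{LMM} combined PropM and PropX into
\emph{PropMX}, and attained it for separable instances and for restricted
mixed goods. They asked whether more demanding notions can be satisfied, for
goods and for mixed manna.

A natural candidate comes from envy-freeness up to any item (EFX). Adding up
an agent's $n-1$ EFX inequalities bounds her shortfall by $1/n$ times the sum
of the same least values. Baklanov et al.\ \cite{BGGS1} introduced this notion
for goods as \emph{average-EFX} (Avg-EFX). Both they and Kobayashi and Mahara
\cite{KM} left its existence open.

We ask for both remedies at once. Can a lottery be exactly proportional in
expectation while each of its outcomes is PropMX, or even Avg-EFX? Giving
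everything to a random agent meets only the first demand. A deterministic
algorithm may meet only the second, because its shortfalls are never
compensated.

\subsection{Our Contributions}

The answer is yes. Entitlements are equal throughout, and zero-valued items
count as goods in all our ex-post notions, which makes them more demanding.

\begin{itemize}
\item For every \textbf{additive mixed manna}, we obtain an ex-ante
proportional lottery (Theorem~\ref{thm:mixed}) over allocations that are
\begin{itemize}
\item Avg-EFX, in pseudo-polynomial time;
\item Avg-EFX with the allowed shortfall multiplied by $1+\eps$, in time
polynomial in the input size and $1/\eps$;
\item PropMX$_0$, and PropAvg in the case of goods, in polynomial time.
\end{itemize}
\item For \textbf{monotone subadditive goods}, we prove that there is an
ex-ante proportional lottery (Theorem~\ref{thm:sub}) over
\begin{itemize}
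\item partial allocations that are EFX$_0$ with bounded charity;
\item complete allocations that are Avg-EFX, EF1 and $\frac12$-EFX$_0$.
\end{itemize}
\item The shortfall allowed by Avg-EFX is \textbf{optimal} among monotone and
symmetric functions of the same least values, even without the ex-ante
requirement (Proposition~\ref{prop:tight}). Within this family, this
determines the strongest answer to the question of \cite{LMM}.
\end{itemize}

The ex-ante guarantee is tight for identical additive agents.
Pareto-optimality cannot be added to Avg-EFX, since it already conflicts with
PropMX$_0$ \cite[Appendix~A.2]{LMM}.

By duality it suffices to find, for each weighting of the agents, one fair
allocation whose weighted welfare is at least that of the proportional shares.
Our main procedure makes one agent give up her bundle and wait, while minimal
envied pieces of the unallocated items are handed out. A piece goes to the
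interested agent with the largest weighted surplus, unless giving it to the
waiting agent reaches the welfare target. This rule keeps enough value
unallocated for the waiting agent to be served.

\subsection{Other Related Work}

\paragraph{EFX.}
Complete EFX allocations of additive goods exist for three agents \cite{CGM}
and, by a recent preprint, for four \cite{Four}. They need not exist for
submodular goods \cite{MS} or for additive bads \cite{HT}, and hence not for
mixed manna. For monotone goods, EFX can be attained by leaving an unenvied
set of fewer than $n$ goods to charity \cite{CKMS}.

\paragraph{Ex-ante and ex-post fairness.}
Ex-ante envy-freeness is compatible with ex-post EF1 for additive goods
\cite{FSV} and additive mixed manna \cite{ABL}. However, EF1 measures the
shortfall by most-valued items. For subadditive goods, Feldman et al.\
\cite{FMNP} obtain ex-ante $\frac12$-envy-freeness, and thus half of the
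proportional share, with ex-post EF1 and $\frac12$-EFX. Kavitha et al.\
\cite[Theorem~4]{KPVVY} obtain half of the proportional share with ex-post EFX
and bounded charity. Theorem~\ref{thm:sub} gives the full share in both cases.
It is an existence statement and does not bound ex-ante envy.

\paragraph{Techniques.}
Minimal envied subsets are due to Chaudhury et al.\ \cite{CKMS}, and
envy-cycle elimination to Lipton et al.\ \cite{LMMS}. From \cite{LMM} we take
the idea of giving an item to an agent who is unenvied among those willing to
hold it. Section~\ref{sec:neg} combines the lone-divider matching of Kuhn
\cite{Kuhn} with an exchange argument in the style of Plaut and Roughgarden
\cite{PR}.

\subsection{Organization}

Section~\ref{sec:prelim} gives the definitions and the reduction to weighted
welfare. Section~\ref{sec:core} presents the main procedure, which is applied
to mixed manna in Section~\ref{sec:mixed} and to subadditive goods in
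Section~\ref{sec:sub}. Section~\ref{sec:disc} lists open questions.
Appendix~\ref{app} proves the optimality claim.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem instance.}
There are agents $N=[n]$, with $n\ge2$, and a set $M$ of $m$ items. In an
\emph{additive} instance, $v_i(S)=\sum_{j\in S}v_{ij}$ with $v_{ij}\in\R$. In a
\emph{subadditive goods} instance, each $v_i$ is monotone,
$v_i(\emptyset)=0$, and $v_i(S\cup T)\le v_i(S)+v_i(T)$. The proportional share
is $\prop_i=v_i(M)/n$. We write $S+j$ and $S-j$ for adding and removing an
item, and $z^+=\max\{z,0\}$. Running times refer to additive instances with
integer values, where $U\ge1$ bounds $\sum_j|v_{ij}|$ for all $i$.

\paragraph{Allocations and lotteries.}
A \emph{partial allocation} $\x$ consists of disjoint bundles
$\x_1,\dots,\x_n$. The remaining items form the \emph{pool} $P$. If
$P=\emptyset$, then $\x$ is an \emph{allocation}. A lottery over partial
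allocations is \emph{ex-ante proportional} if
$\mathbb E[v_i(\x_i)]\ge\prop_i$ for all $i$.

\paragraph{Fairness notions.}
We use the following relaxations.

\begin{definition}
A partial allocation $\x$ of goods is \emph{$\alpha$-EFX$_0$} if
$v_i(\x_i)\ge\alpha\,v_i(\x_h-g)$ for all $i,h$ and all $g\in\x_h$. It is
\emph{EFX$_0$} if this holds with $\alpha=1$. It is \emph{EF1} if, for all $i$
and all nonempty $\x_h$, some $g\in\x_h$ has $v_i(\x_i)\ge v_i(\x_h-g)$. It has
\emph{bounded charity} if $|P|<n$ and $v_i(P)\le v_i(\x_i)$ for all $i$.
\end{definition}

For an additive instance, let
\[
\mu_i(S)=\min\{v_{ig}:g\in S,\ v_{ig}\ge0\},\qquad
\beta_i(S)=\min\{-v_{ic}:c\in S,\ v_{ic}<0\}.
\]
A minimum over the empty set is $0$, so no condition below holds vacuously.
For subadditive goods, let $\mu_i(S)=\min_{g\in S}(v_i(S)-v_i(S-g))$ and
$\beta_i(S)=0$. The two definitions agree on additive goods.

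\begin{definition}
For $\eps\ge0$, an allocation $\x$ is \emph{$\eps$-Avg-EFX} if every agent $i$
satisfies
\begin{equation}\label{eq:avg}
v_i(\x_i)+\frac{1+\eps}{n}\,
\max\Big\{\sum_{h\ne i}\mu_i(\x_h),\ (n-1)\beta_i(\x_i)\Big\}\ \ge\ \prop_i.
\end{equation}
It is \emph{Avg-EFX} if this holds with $\eps=0$. It is \emph{PropMX$_0$} if
every agent $i$ satisfies
\[
v_i(\x_i)+\max\Big\{\max_{h\ne i}\mu_i(\x_h),\ \beta_i(\x_i)\Big\}\ \ge\ \prop_i.
\]
\end{definition}

\paragraph{Relating the fairness properties.}
For additive goods, Avg-EFX is the notion of \cite{BGGS1}. For mixed manna, an
agent may appeal either to the goods of others or to her own bads, as in
\cite{LMM}. When $\eps=1/(n-1)$, the coefficient in \eqref{eq:avg} is
$1/(n-1)$. Then \eqref{eq:avg} is PropAvg for goods and PropX for bads, and it
implies PropMX$_0$ in general.

For $\lambda\in\R^n_{>0}$, call $\x$ \emph{$\lambda$-proportional} if
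$\sum_i\lambda_i(v_i(\x_i)-\prop_i)\ge0$. The next lemma is a standard use of
duality.

\begin{lemma}\label{lem:dual}
Suppose a family $\mathcal F$ of partial allocations has a
$\lambda$-proportional member for every $\lambda\in\R^n_{>0}$. Then some lottery
over $\mathcal F$ is ex-ante proportional. For integer additive instances, it
can be computed in polynomial time given an oracle that returns such a member
for rational $\lambda$.
\end{lemma}

\begin{proof}
Let $s(\x)=(v_i(\x_i)-\prop_i)_{i\in N}$. Suppose the convex hull of these
finitely many vectors misses $\R^n_{\ge0}$. Strict separation gives
$\lambda\ge0$ with $\lambda\cdot s(\x)<0$ for all $\x\in\mathcal F$. A small
perturbation makes $\lambda$ positive, contradicting the hypothesis.

For the computation, consider the system $\lambda_i\ge1$ for $i\in N$ and
$\lambda\cdot s(\x)\le-1$ for $\x\in\mathcal F$. Its coefficients have
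polynomial bit length, and the oracle lets us find a violated constraint at
every point. The ellipsoid method \cite{GLS} therefore finds, in
oracle-polynomial time, an infeasible subsystem given by a subfamily
$\mathcal F'$ of polynomial size. A positive $\lambda$ with
$\lambda\cdot s(\x)<0$ on $\mathcal F'$ could be scaled to solve this
subsystem. So $\mathcal F'$ also satisfies the hypothesis, and a linear program
finds the lottery over $\mathcal F'$.
\end{proof}

\section{Partial Allocations with Proportional Welfare}\label{sec:core}

This section treats a setting that covers both applications. The items are
partitioned into a set $G$, whose members may stay in the pool, and a set $B$,
whose members must be allocated. The valuations $w_i:2^M\to\R$ satisfy
$w_i(\emptyset)=0$ and:
\begin{enumerate}
\item[(W1)] $w_i(S)\le w_i(S+g)$ for all $g\in G$;
\item[(W2)] $w_i(S\cup T)\le w_i(S)+w_i(T)$ for disjoint $S,T$;
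\item[(W3)] $w_i(M)\ge0$ for at least one agent $i$.
\end{enumerate}
Fix $\lambda\in\R^n_{>0}$. The \emph{score} of a set $S$ for agent $i$ is
\[
f_i(S)=\lambda_i\big(w_i(S)-w_i(M)/n\big).
\]

A parameter $\eta\in[0,1]$ controls a rounding map $\rho$. For $\eta=0$, let
$\rho(z)=z$; this case suffices for all our existence results. For $\eta>0$,
let $\rho(z)=+\infty$ if $z\ge0$. If $z<0$, let $\rho(z)$ be the least number
of the form $-(1+\eta)^k$, $k\in\mathbb Z$, that is at least $z$. In both cases
$\rho$ is nondecreasing, and
\begin{equation}\label{eq:rho}
(1+\eta)\rho(z)\le z\le\rho(z)<0
\quad\text{and}\quad \rho(\rho(z))=\rho(z)\qquad\text{for } z<0.
\end{equation}
Each agent $i$ has a \emph{level} $\ell_i$, and she \emph{wants} a set $S$ if
$f_i(S)>\ell_i$.

\begin{theorem}\label{thm:core}
Under (W1)--(W3), there are a partial allocation $\x$ with $P\subseteq G$ and
levels $\ell$ such that:
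\begin{enumerate}
\item[(a)] no agent wants the empty set, her own bundle, or any set $\x_h-g$
with $g\in\x_h\cap G$;
\item[(b)] for each $i$, either $\ell_i=\rho(f_i(\x_i))$ or
$(1+n\eta)\ell_i\le f_i(\x_i)\le\ell_i<0$;
\item[(c)] $\sum_i f_i(\x_i)\ge0$;
\item[(d)] $\sum_{h\in N}\max\{\ell_i,f_i(\x_h)\}\ge0$ for each $i$;
\item[(e)] the graph with an edge $i\to h$ whenever $i$ wants $\x_h$ is acyclic,
and $f_i(\x_i-g)<f_i(\x_i)$ for all $i$ and $g\in\x_i\cap G$.
\end{enumerate}
\end{theorem}

We prove the theorem by analyzing Algorithm~\ref{alg:core}. At any time, at
most one agent is \emph{waiting}, which means that she has a level but no
bundle. If $i$ is waiting, the pool and the other $n-1$ bundles partition $M$.
Hence (W2) gives
\begin{equation}\label{eq:pool}
f_i(P)\ge-\sum_{h\ne i}f_i(\x_h).
\end{equation}

The algorithm uses two operations. When agent $j$ \emph{takes} a set $Z$, she
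releases her bundle, if she has one, and we set $\x_j\gets Z$ and
$\ell_j\gets\max\{\ell_j,\rho(f_j(Z))\}$. Items that nobody holds are in the
pool.

The second operation, $\textsc{Piece}(\theta)$, is used while an agent $i$
waits. Call a set $Z$ \emph{claimed} if some agent wants it or if
$f_i(Z)\ge\theta$. The operation requires that $P$ be claimed. It starts from
$Z=P$, deletes items of $G$ one at a time as long as some deletion leaves a
claimed set, and returns $Z$. Thus $Z$ is claimed, $Z$ contains $P\cap B$, and
nobody wants $Z-g$ for any $g\in Z\cap G$.

\begin{algorithm}[t]
\caption{Partial Allocation with Proportional Welfare}\label{alg:core}
\textbf{Input:} Valuations $w$ satisfying (W1)--(W3), weights $\lambda$,
parameter $\eta$\\
\textbf{Output:} Partial allocation $\x$ and levels $\ell$
\begin{algorithmic}[1]
\State $Z\gets M$
\While{$w_j(Z-g)\ge0$ for some agent $j$ and $g\in Z\cap G$}
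\State $Z\gets Z-g$
\EndWhile
\State Give $Z$ to an agent with largest $f_j(Z)$ among those with $w_j(Z)\ge0$
\State Give $\emptyset$ to the others, and set $\ell_j\gets\rho(f_j(\x_j))$ for all $j$
\Statex \textit{Phase 1: Reaching the welfare target \dotfill}
\While{$\sum_h f_h(\x_h)<0$}
\State $a\gets\min_j\ell_j$; an agent $i$ with $\ell_i=a$ releases her bundle
and waits\label{l:open}
\While{$f_i(\x_h)>f_h(\x_h)$ for some $h\ne i$}
\State $i$ takes $\x_h$ from $h$, who now waits; $i\gets h$\label{l:swap}
\EndWhile
\While{$i$ is waiting}\label{l:inner}
\State $r\gets-\sum_{h\ne i}f_h(\x_h)$; \ $\theta\gets\max\{r,(1+n\eta)a\}$; \
$Z\gets\textsc{Piece}(\theta)$
\If{$f_i(Z)\ge\theta$}
\State $i$ takes $Z$\label{l:finish}
\Else
\State Among the agents who want $Z$, an agent $j$ with largest $f_j(Z)$ takes
$Z$\label{l:best}
\EndIf
\EndWhile
\EndWhile
\Statex \textit{Phase 2: Bounding each shortfall \dotfill}
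\While{one of Rules 1--3 applies}\Comment{See text}
\State Apply it
\EndWhile
\State \Return $\x,\ell$
\end{algorithmic}
\end{algorithm}

Property (a) holds initially, because every agent values her own bundle
non-negatively and every $Z-g$ with $g\in Z\cap G$ negatively. Levels never
fall, so taking a piece or an existing bundle preserves (a). Also,
$P\subseteq G$ holds initially and whenever the waiting agent takes a piece.

\begin{lemma}\label{lem:one}
Phase 1 is well defined and terminates with (a), (b) and (c).
\end{lemma}

\begin{proof}
Until Line~\ref{l:finish} is executed, we maintain two invariants for every
agent $h$ who is not waiting:
\begin{enumerate}
\item[(I1)] $\ell_h=\rho(f_h(\x_h))$;
\item[(I2)] every agent $j$ who wants $\x_h$ has $f_j(\x_h)\le f_h(\x_h)$.
\end{enumerate}
They hold initially. Indeed, nobody wants an empty bundle, and an agent who
wants the initial set $Z$ has $w_j(Z)>0$ and so was eligible to receive it.

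Consider one iteration of the outer loop. Some agent has a negative score for
her bundle, so $a<0$. Put $\Delta=-\eta a\ge0$, so that
$(1+n\eta)a=a-n\Delta$. All levels stay at least $a$. By \eqref{eq:rho}, every
agent satisfying (I1) has
\begin{equation}\label{eq:low}
f_h(\x_h)\ge a-\Delta,\qquad\text{and hence}\qquad
\max\{a,f_h(\x_h)\}\le f_h(\x_h)+\Delta.
\end{equation}
Before Line~\ref{l:open} the scores have a negative sum, and the released
bundle has score at least $a-\Delta$. So after that line,
\begin{equation}\label{eq:start}
\sum_{h\ne i}\max\{a,f_h(\x_h)\}\le-a+n\Delta.
\end{equation}

Next consider Line~\ref{l:swap}. By (I2), agent $i$ does not want $\x_h$, so
$f_h(\x_h)<f_i(\x_h)\le a$. Therefore
\[
a\le\ell_h=\rho(f_h(\x_h))\le\rho(f_i(\x_h))\le\rho(a)=a.
\]
No level changes, and the new waiting agent also has level $a$. The score of
the transferred bundle for its holder rises but stays at most $a$. Thus (I1),
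(I2) and \eqref{eq:start} are preserved, and each bundle changes hands fewer
than $n$ times. On reaching Line~\ref{l:inner} we therefore have
\begin{align}
f_i(\x_h)&\le f_h(\x_h)\quad\text{for all }h\ne i,\label{eq:dom}\\
\sum_{h\ne i}\max\{a,f_i(\x_h)\}&\le-a+n\Delta.\label{eq:res}
\end{align}

We show that \eqref{eq:dom} and \eqref{eq:res} hold for as long as $i$ waits.
Together with \eqref{eq:pool}, they give $f_i(P)\ge r$ and
$f_i(P)\ge a-n\Delta$, respectively. So $P$ is claimed and the piece $Z$
exists.

Suppose $f_i(Z)<\theta$. Since $Z$ is claimed, somebody wants it, and
Line~\ref{l:best} is well defined. It preserves (I1), and it preserves (I2) by
the choice of $j$. If $j=i$, the iteration ends, so let $j\ne i$. If $i$ wants
$Z$, then $f_i(Z)\le f_j(Z)$ by the choice of $j$. Otherwise
$f_i(Z)\le a<f_j(Z)$. Hence \eqref{eq:dom} is preserved. For \eqref{eq:res}
there are two cases.
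\begin{itemize}
\item If $f_i(Z)\le a$, the term of $j$ becomes $a$, its least possible value.
The other terms do not change.
\item If $f_i(Z)>a$, then $f_i(Z)<\theta$ forces $\theta=r$. Let $\x_j$ denote
the old bundle of $j$. By \eqref{eq:dom} and \eqref{eq:low}, the new left side
of \eqref{eq:res} is less than
\[
r+\sum_{h\ne i,j}\big(f_h(\x_h)+\Delta\big)
=-f_j(\x_j)+(n-2)\Delta\le-a+n\Delta.
\]
\end{itemize}

Suppose instead that $f_i(Z)\ge\theta$. Since $\theta\ge r$,
Line~\ref{l:finish} establishes (c) and ends the phase. The level of $i$ is
then either $\rho(f_i(Z))$ or $a$, and $f_i(Z)\ge(1+n\eta)a$. So (b) holds for
$i$, and (I1) gives it for the others. If the phase ends without
Line~\ref{l:finish}, then (b) follows from (I1) and (c) from the loop
condition.

Finally, each execution of Line~\ref{l:best} raises a level, and levels range
over a finite set. Hence the phase terminates.
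\end{proof}

Phase 2 uses the following rules.
\begin{description}
\item[Rule 1.] If there is a cycle of agents in which each wants the bundle of
the next, they simultaneously take those bundles.
\item[Rule 2.] If $f_i(\x_i-g)=f_i(\x_i)$ for some $i$ and $g\in\x_i\cap G$,
move $g$ to the pool.
\item[Rule 3.] If (d) fails for $i$, she releases her bundle and waits. While
she waits, let $Z=\textsc{Piece}(+\infty)$. If $i$ wants $Z$, she takes it.
Otherwise, any agent who wants $Z$ takes it.
\end{description}

\begin{lemma}\label{lem:two}
Let $(\x,\ell)$ satisfy (a), (b) and $P\subseteq G$. Each applicable rule
terminates, preserves these properties, and makes no agent worse off under
$w$. Rules 1 and 3 make some agent strictly better off and raise her level.
\end{lemma}

\begin{proof}
In Rule 3, the failure of (d) and the bound $f_i(\x_i)\le\ell_i$ give
\begin{equation}\label{eq:lift}
\ell_i+\sum_{h\ne i}\max\{\ell_i,f_i(\x_h)\}<0.
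\end{equation}
By \eqref{eq:pool}, agent $i$ wants $P$, so a piece exists. If another agent
$j$ takes it, then $i$ does not want it. The term of $j$ becomes $\ell_i$, and
\eqref{eq:lift} still holds. Each such step raises a level, so eventually $i$
takes a piece.

In Rules 1 and 3, agents only take sets that they want. Each such agent
improves on her previous bundle, and her level rises to $\rho$ of her new
score. Thus (b) is preserved. We have already seen that (a) and $P\subseteq G$
are preserved. Rule 2 changes no level and no agent's value, and it preserves
(a) by (W1).
\end{proof}

Rule 2 applies at most $m$ times in a row, so Phase 2 terminates. It preserves
(a)--(c), and when no rule applies, (d) and (e) hold. This proves
Theorem~\ref{thm:core}.

\paragraph{Running time.}
Let $w$ be additive and integral with $\sum_j|w_{ij}|\le U$ for all $i$. Only
polynomially many operations separate two consecutive rises of a level. If
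$\eta=0$, each level takes at most $2U+1$ values. If $\eta>0$, the negative
scores of $i$ lie in $[-2U\lambda_i,-\lambda_i/n]$, so her level takes
$O(\eta^{-1}\log(nU))$ values. The running time is thus polynomial in $n$, $m$,
the bit lengths of $\lambda$ and $\eta$, and either $U$ (for $\eta=0$) or
$\log U$ and $1/\eta$ (for $\eta>0$).

\section{Ex-Ante Prop and Ex-Post Avg-EFX for Mixed Manna}\label{sec:mixed}

We now prove our main result.

\begin{theorem}\label{thm:mixed}
Every additive mixed manna instance has an ex-ante proportional lottery over
Avg-EFX allocations. For integer values, one can be computed in time
polynomial in $n$, $m$ and $U$. For integer values and $\eps\in(0,1]$, an
ex-ante proportional lottery over $\eps$-Avg-EFX allocations can be computed in
time polynomial in $n$, $m$, $\log U$ and $1/\eps$. In particular, one over
PropMX$_0$ allocations can be computed in polynomial time.
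\end{theorem}

Fix $\eps\in[0,1]$. If $\eps>0$, we may decrease it so that $1/\eps$ is an
integer. By Lemma~\ref{lem:dual}, it suffices to find a $\lambda$-proportional
$\eps$-Avg-EFX allocation for each positive $\lambda$. We distinguish two cases
by the signs of the shares.

\subsection{Instances with a Non-Negative Share}

Suppose $v_i(M)\ge0$ for some $i$. Let $B$ be the set of \emph{pure bads},
which every agent values negatively, and let $G=M\setminus B$. Define additive
valuations by $w_{ig}=v_{ig}^+$ for $g\in G$ and $w_{ic}=v_{ic}$ for $c\in B$.
Then $w_i(M)\ge v_i(M)$ for all $i$, and (W1)--(W3) hold.

Let $(\x,\ell)$ be the output of Algorithm~\ref{alg:core} with $\eta=\eps/n$.
By (e), we can order the agents so that $i$ precedes $h$ whenever $i$ wants
$\x_h$. Give each $g\in P$ to the first agent $j$ with $v_{jg}\ge0$, who exists
because $P\subseteq G$. Call the resulting allocation $\y$.

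\begin{lemma}\label{lem:pos}
The allocation $\y$ is $\lambda$-proportional and $\eps$-Avg-EFX.
\end{lemma}

\begin{proof}
By (e), every $g\in\x_i\cap G$ has $w_{ig}>0$. Hence
$w_i(\x_i)=v_i(\x_i)\le v_i(\y_i)$, and
\begin{equation}\label{eq:true}
\lambda_i\big(v_i(\y_i)-\prop_i\big)\ge f_i(\x_i).
\end{equation}
Summing over $i$ and using (c) shows that $\y$ is $\lambda$-proportional.

Fix $i$. If $f_i(\x_i)\ge0$, then \eqref{eq:true} gives \eqref{eq:avg}.
Otherwise (b) and \eqref{eq:rho} give $\ell_i<0$ and
$f_i(\x_i)\ge(1+\eps)\ell_i$.

Consider a bundle $\x_h$ that $i$ wants. By (a), we have $h\ne i$ and
$w_i(\x_h)>0$, so $\x_h$ meets $G$. Again by (a), every $g\in\x_h\cap G$
satisfies
\[
\lambda_iw_{ig}=f_i(\x_h)-f_i(\x_h-g)\ge f_i(\x_h)-\ell_i>0,
\]
and in particular $v_{ig}=w_{ig}$. Every other item of $\y_h$ is negative for
$i$: it is either a pure bad, or a pool item that went to $h$ although $i$
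precedes $h$. Thus $\lambda_i\mu_i(\y_h)\ge f_i(\x_h)-\ell_i$. Now (d) yields
\[
-n\ell_i\le\sum_h\big(f_i(\x_h)-\ell_i\big)^+
\le\lambda_i\sum_{h\ne i}\mu_i(\y_h).
\]
Combining this with \eqref{eq:true} and $f_i(\x_i)\ge(1+\eps)\ell_i$ gives
$\prop_i-v_i(\y_i)\le\frac{1+\eps}{n}\sum_{h\ne i}\mu_i(\y_h)$.
\end{proof}

\subsection{Instances with Negative Shares}\label{sec:neg}

If all shares are negative, an agent who holds no bad already has her share.
The following lemma takes care of the other agents. It makes no assumption on
the shares, because they may change sign during the recursion.

\begin{lemma}\label{lem:neg}
Every additive instance with $n\ge1$ agents has a $\lambda$-proportional
allocation $\x$ such that, with $\kappa=(1+\eps)\frac{n-1}{n}$,
\begin{equation}\label{eq:bad}
v_i(\x_i)-\kappa v_{ic}\ge\prop_i
\qquad\text{for all $i$ and all $c\in\x_i$ with $v_{ic}<0$.}
\end{equation}
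For integer values, it can be found in time polynomial in $n$, $m$, the bit
length of $\lambda$, and either $U$ (for $\eps=0$) or $\log U$ and $1/\eps$
(for $\eps>0$).
\end{lemma}

\begin{proof}
We use induction on $n$. A single agent receives $M$. For $n\ge2$, put
\[
f_i(S)=\lambda_i(v_i(S)-\prop_i),\qquad F(S)=\max_i f_i(S).
\]

\emph{Balancing a partition.}
Start with any partition $S_1,\dots,S_n$ of $M$, with empty parts allowed, and
repeat the following step. Relabel so that $a=F(S_1)$ is the least of the
values $F(S_k)$, and choose $h$ with $f_h(S_1)=a$. If the bundle $S_1$
satisfies \eqref{eq:bad} for $h$, stop. Otherwise some $c\in S_1$ has
$z=-\lambda_hv_{hc}>0$ and $a+\kappa z<0$; in particular, $a<0$. Move $c$ to a
part $S_k$, $k\ne1$, that $h$ values most.

The scores of $h$ for the $n$ parts sum to zero, so $f_h(S_k)\ge-a/(n-1)$.
Hence
\[
F(S_k+c)\ge-\frac{a}{n-1}-z
>-\frac{a}{n-1}+\frac a\kappa
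=\frac{a}{1+\eps}\cdot\frac{n-1-\eps}{n-1}
\ge\frac{a}{1+\eps}.
\]
Also $F(S_1-c)\ge a+z>a$. So each move raises the minimum, or keeps it and
reduces the number of parts attaining it. The process therefore stops.

For integer values, $F$ takes at most $n(2U+1)$ values, so there are
$O(n^2U)$ moves. For $\eps>0$, consider a moment at which the minimum is
$a_0<0$, and call a part $S$ \emph{low} if $F(S)\le a_0/(1+\eps)$. While low
parts remain, each move takes an item from a low part and puts it in a part
that is not low afterwards. So the number of items in low parts decreases.
After at most $m$ moves, either the process stops or the minimum exceeds
$a_0/(1+\eps)$. Negative values of $F$ lie between $-2U\max_i\lambda_i$ and
$-\min_i\lambda_i/n$, which gives the claimed bound.

\emph{Serving some agents.}
We next assign distinct parts $\x_h$ to the agents $h$ of a nonempty set $T$,
so that they satisfy \eqref{eq:bad} and
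\begin{equation}\label{eq:reduce}
f_j(\x_h)\le\min\{0,f_h(\x_h)\}\qquad\text{for all }h\in T,\ j\notin T.
\end{equation}
If the process stops with $a<0$, take $T=\{h\}$ and $\x_h=S_1$.

If it stops with $a\ge0$, join agent $i$ to part $S_k$ when $f_i(S_k)\ge0$.
Every part has a neighbor. Let $K$ be a minimal nonempty set of parts with at
most $|K|$ neighbors; the set of all parts has this property, so $K$ exists.
Let $T$ be the set of neighbors of $K$. Each nonempty proper subset $K'$ of $K$
has more than $|K'|$ neighbors. It follows that $|T|=|K|$, and Hall's theorem
matches $T$ to $K$. The matched agents receive their shares, and all other
agents have negative scores for the parts in $K$. This gives \eqref{eq:bad}
and \eqref{eq:reduce}. If $T=N$, the allocation is proportional and we are
done.

\emph{Recursing.}
Apply the induction hypothesis to the $n'=n-|T|$ remaining agents and the
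remaining items. Their new shares $\prop'_j$ satisfy, by \eqref{eq:reduce},
\[
\lambda_j(\prop'_j-\prop_j)=-\frac1{n'}\sum_{h\in T}f_j(\x_h)
\ \ge\ \max\Big\{0,\ -\frac1{n'}\sum_{h\in T}f_h(\x_h)\Big\}.
\]
The shares have not fallen and the coefficient $\kappa$ has not risen. So
\eqref{eq:bad} in the smaller instance implies \eqref{eq:bad} in the original
one. Moreover, $\lambda$-proportionality in the smaller instance gives
\[
\sum_{j\notin T}f_j(\x_j)\ge\sum_{j\notin T}\lambda_j(\prop'_j-\prop_j)
\ge-\sum_{h\in T}f_h(\x_h).
\]
Hence the whole allocation is $\lambda$-proportional.
\end{proof}

If all shares are negative, this allocation is $\eps$-Avg-EFX. An agent without
bads has $v_i(\x_i)\ge0>\prop_i$. For any other agent, \eqref{eq:bad} applied to
her lightest bad gives \eqref{eq:avg}. Lemmas~\ref{lem:dual}, \ref{lem:pos}
and~\ref{lem:neg}, with the running time of Algorithm~\ref{alg:core}, now prove
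Theorem~\ref{thm:mixed}. Its last statement is the case $\eps=1/(n-1)$.

\section{Ex-Ante Prop for Subadditive Goods}\label{sec:sub}

Section~\ref{sec:core} did not need additivity. For goods, it also gives
guarantees between every pair of agents.

\begin{theorem}\label{thm:sub}
Every monotone subadditive goods instance has
\begin{enumerate}
\item[(i)] an ex-ante proportional lottery over partial allocations that are
EFX$_0$ with bounded charity, and
\item[(ii)] an ex-ante proportional lottery over allocations that are Avg-EFX,
EF1 and $\frac12$-EFX$_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\lambda$ and apply Theorem~\ref{thm:core} with $w=v$, $B=\emptyset$ and
$\eta=0$. Then (b) says that $\ell_i=f_i(\x_i)$. Given this, (a) is equivalent
to EFX$_0$, and (c) is $\lambda$-proportionality. The latter is preserved by any
change that makes no agent worse off. By Lemma~\ref{lem:dual}, it suffices to
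reach each of the two families by such changes.

For (i), we use the following result of Chaudhury et al.\ \cite{CKMS}. For
monotone valuations with $v_i(\emptyset)=0$, their update rules turn any partial
EFX$_0$ allocation into one with bounded charity, and no agent's value
decreases.

For (ii), pass by Pareto improvements to a partial EFX$_0$ allocation $\x$ that
no other partial EFX$_0$ allocation Pareto-dominates. By Lemma~\ref{lem:two},
Rule 3 does not apply to $\x$ with the levels $\ell_i=f_i(\x_i)$. So (d) holds,
which means that
\begin{equation}\label{eq:max}
v_i(M)\le\sum_{h\in N}\max\{v_i(\x_i),v_i(\x_h)\}\qquad\text{for all }i.
\end{equation}
Also $v_i(\{g\})\le v_i(\x_i)$ for all $g\in P$, since otherwise $i$ could
exchange her bundle for $\{g\}$.

Complete $\x$ by envy-cycle elimination \cite{LMMS}: rotate bundles along envy
cycles until some agent is unenvied, give her a good from the pool, and repeat.
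No agent's value decreases. Let $\y$ be the result, and put $u_i=v_i(\y_i)$.

Every agent satisfies EFX$_0$ towards a bundle that received no good. If $g$ is
the last good added to a bundle $S$ of $\y$, then $S-g$ was unenvied at that
time. So $v_i(S-g)\le u_i$ and $v_i(S)\le v_i(S-g)+v_i(\{g\})\le2u_i$ for every
$i$. Thus $\y$ is EF1 and $\frac12$-EFX$_0$.

Finally, a bundle $\x_h$ with $v_i(\x_h)>u_i$ is envied by $i$ throughout the
completion. It therefore appears unchanged in $\y$, held by another agent.
Since $\x$ is EFX$_0$, it satisfies $v_i(\x_h)-u_i\le\mu_i(\x_h)$. By
\eqref{eq:max},
\[
v_i(M)\le nu_i+\sum_h\big(v_i(\x_h)-u_i\big)^+
\le nu_i+\sum_{h\ne i}\mu_i(\y_h).
\]
Hence $\y$ is Avg-EFX.
\end{proof}

\section{Discussion}\label{sec:disc}

For additive mixed manna, the optimal ex-post bound of
Proposition~\ref{prop:tight} is compatible with exact proportionality in
expectation. For subadditive goods, so is EFX$_0$ with bounded charity.

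Three questions remain. Our algorithm for exact Avg-EFX is only
pseudo-polynomial; is there a polynomial one? Can ex-ante proportionality be
replaced by ex-ante envy-freeness in Theorem~\ref{thm:mixed}? Lastly, like
PropMX, our definition lets an agent appeal either to goods or to bads. We do
not know whether the sum of her EFX inequalities can be guaranteed when each
inequality must hold for the removal of any good of the other agent and also
for the removal of any bad of her own.

\begin{thebibliography}{99}\small

\bibitem{ABL} H.~Aziz, X.~Bu, X.~Lu, S.~Mackenzie, M.~Suzuki, B.~Tao and
T.~Walsh. Best-of-both-worlds fairness for mixed goods and chores.
arXiv:2607.10232, 2026.

\bibitem{BGGS1} A.~Baklanov, P.~Garimidi, V.~Gkatzelis and D.~Schoepflin.
Achieving proportionality up to the maximin item with indivisible goods.
AAAI, 2021. arXiv:2009.09508.

\bibitem{BGGS2} A.~Baklanov, P.~Garimidi, V.~Gkatzelis and D.~Schoepflin.
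PROPm allocations of indivisible goods to multiple agents. IJCAI, 2021.

\bibitem{CGM} B.~R.~Chaudhury, J.~Garg and K.~Mehlhorn. EFX exists for three
agents. EC, 2020.

\bibitem{CKMS} B.~R.~Chaudhury, T.~Kavitha, K.~Mehlhorn and A.~Sgouritsa.
A little charity guarantees almost envy-freeness. \emph{SIAM Journal on
Computing}, 2021. arXiv:1907.04596.

\bibitem{Four} EFX allocations exist for four agents with additive goods.
Preprint, arXiv:2612.45371.

\bibitem{FMNP} M.~Feldman, S.~Mauras, V.~V.~Narayan and T.~Ponitka. Breaking
the envy cycle: Best-of-both-worlds guarantees for subadditive valuations.
EC, 2024.

\bibitem{FSV} R.~Freeman, N.~Shah and R.~Vaish. Best of both worlds: Ex-ante
and ex-post fairness in resource allocation. EC, 2020. arXiv:2005.14122.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer, 1988.

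\bibitem{HT} W.~He and B.~Tao. EFX for additive chores: Nonexistence, Pareto
incompatibility, and bi-valued existence. arXiv:2606.08872, 2026.

\bibitem{KPVVY} T.~Kavitha, S.~Panchapakesan, R.~Vaish, V.~Viswanathan and
J.~Yadav. Best-of-both-worlds guarantees with fairer endings.
arXiv:2507.16209, 2025.

\bibitem{KM} Y.~Kobayashi and R.~Mahara. Proportional allocation of indivisible
goods up to the least valued good on average. ISAAC, 2022. arXiv:2205.00236.

\bibitem{Kuhn} H.~W.~Kuhn. On games of fair division. In \emph{Essays in
Mathematical Economics in Honor of Oskar Morgenstern}, 1967.

\bibitem{LLW} B.~Li, Y.~Li and X.~Wu. Almost (weighted) proportional
allocations for indivisible chores. WWW, 2022.

\bibitem{LMMS} R.~J.~Lipton, E.~Markakis, E.~Mossel and A.~Saberi. On
approximately fair allocations of indivisible goods. EC, 2004.

\bibitem{LMM} V.~Livanos, R.~Mehta and A.~Murhekar. (Almost) envy-free,
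proportional and efficient allocations of an indivisible mixed manna.
arXiv:2202.02672, 2022.

\bibitem{MS} S.~Mackenzie and M.~Suzuki. Counterexamples to EFX for submodular
and subadditive valuations. arXiv:2605.06451, 2026.

\bibitem{PR} B.~Plaut and T.~Roughgarden. Almost envy-freeness with general
valuations. SODA, 2018.

\end{thebibliography}

\appendix
\section{Non-Existence for Smaller Shortfalls}\label{app}

Fix $n\ge2$. Let $\Phi(a_1,\dots,a_{n-1};c)$ be a real function of non-negative
arguments that is nondecreasing in each of them and symmetric in
$a_1,\dots,a_{n-1}$. Call an allocation $\x$ \emph{$\Phi$-fair} if
\[
v_i(\x_i)+\Phi\big((\mu_i(\x_h))_{h\ne i};\ \beta_i(\x_i)\big)\ge\prop_i
\qquad\text{for all }i.
\]
Both PropMX$_0$ and $\eps$-Avg-EFX have this form.

\begin{proposition}\label{prop:tight}
Every additive instance with $n$ agents has a $\Phi$-fair allocation if and
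only if
\[
\Phi(a;c)\ge\frac1n\max\Big\{\sum_k a_k,\ (n-1)c\Big\}
\qquad\text{for all $a$ and $c$.}
\]
\end{proposition}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:mixed}. For necessity, take $n$
identical agents and $n-1$ goods with values $a_1,\dots,a_{n-1}$. Some agent
receives nothing. The least-valued goods of the nonempty bundles are distinct
items, and empty bundles contribute zero. So her vector of values $\mu_i(\x_h)$
is coordinatewise at most a permutation of $a$. Hence
$\Phi(a;0)\ge\frac1n\sum_k a_k$.

Next, take a single bad that costs $c>0$ to every agent. Its holder needs
$-c+\Phi(0;c)\ge-c/n$, so $\Phi(0;c)\ge\frac{n-1}{n}c$. By monotonicity,
$\Phi(a;c)$ is at least both bounds.
\end{proof}

\end{document}
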